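# Short Prompts Teach Features Faster: Sharp Training Times on the Attention Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of in-context feature learning usually let the prompt length $n$ tend to infinity and treat finite prompts as a source of error. We study how the time needed to learn the features depends on $n$. The model is a low-rank MLP followed by linear attention, trained in the two-timescale limit on polynomial tasks that share a hidden subspace of $\mathbb R^d$. We prove that gradient flow converges globally for every $n\ge1$. Our bounds on the training time are uniform in $n$ and $d$, and are sharp for single-index and isotropic task families. Longer prompts can be far worse. If the tasks have a random offset, uncorrelated Hermite degrees and information exponent $s\ge2$, the training time is of order $nd$ for all $n\le d^{s-1}$, while infinite prompts need time $\Omega(d^{s-1})$. The cause is the sampling variance of attention, which exposes the squared labels to the MLP. Mini-batch gradient descent on short prompts then learns these tasks from $d^{4+\epsilon}$ examples, whatever $s$ is. Earlier guarantees for Transformers required $d^{\Theta(s)}$.

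## 1 Introduction

A Transformer that learns in context solves two problems. During pretraining it finds a representation shared by many tasks. At test time it fits one task on that representation, using the examples in the prompt. Kim & Suzuki (2024) separated the two in a model where an MLP supplies the features and a linear attention layer performs the regression.

Their analysis takes the prompt length to be infinite, and their Appendix C.4 regards the finite-prompt loss as a perturbation that might damage the landscape. This seems to be the favorable limit, since for fixed features the loss decreases with the prompt length. But a lower loss need not come with a more informative gradient. This leads us to ask:

<p align="center"><em>Does a Transformer learn its features faster when it is pretrained on longer prompts?</em></p>

Often it does not. Consider the tasks $y=v_0+v_1\mathrm{He}_s(u^\top x)$, where $v_0,v_1$ are random and $u$ is a hidden unit vector. An infinite prompt reveals $v_0$ exactly, with no knowledge of $u$. The only incentive to find $u$ is then a correlation of degree $s$. A short prompt forces attention to estimate $v_0$ from noisy labels, and the best estimate weights each label by its inverse variance. That variance depends on $u^\top x$ already at degree two. The MLP therefore finds $u$ in order to weight the labels, and obtains the hard feature along the way.

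Our contributions are the following.

- We show that the gradient of the loss with respect to the subspace overlap is the Dirichlet energy of the trained predictor. This gives global convergence at every prompt length (Section 3).
- We bound the training time through three exponents of the task family. The upper and lower bounds match for single-index and isotropic tasks, apart from a logarithm in one case (Section 4).
- We show that for a broad class of tasks the training time is *proportional* to the prompt length. For other tasks, the best prompt length is neither constant nor infinite (Section 4).
- We give a finite-sample guarantee whose exponent does not depend on the information exponent. With inexact gradients, we also show that the slowness of long prompts persists for general MLPs (Section 5).

The positive results concern an MLP with a low-rank first layer, not the unconstrained mean-field flow. Appendices A–D contain the proofs for Sections 2–5.

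### 1.1 Related Works

**In-context feature learning.** Our loss and two-timescale reduction are those of Kim & Suzuki (2024). For fixed features, the finite-prompt risk was computed by Zhang et al. (2024) and Wu et al. (2024). Oko et al. (2024) pretrain an MLP with linear attention on single-index tasks from a shared subspace. They use $\widetilde O(d^{2s+1})$ examples, where $s$ is the information exponent, and they allow the subspace dimension to grow, which we do not. The pretraining bound of Nishikawa et al. (2025) for softmax attention is also $d^{\Theta(s)}$. Oh et al. (2025) avoid this dependence with a Mamba layer and a nonlinear readout. We avoid it with linear attention and the squared loss.

**Multi-index models.** The closest analysis is that of Bietti et al. (2023). They study two-timescale gradient flow on the Grassmannian for ordinary regression and bound its duration through leap exponents (see also Ben Arous et al., 2021; Abbe et al., 2023). We borrow their parametrization and overlap matrix. Our case $n=\infty$ is the vector-valued form of their problem, and we claim no novelty for it. It is known that transforming the labels can lower the information exponent (Chen & Meka, 2020; Damian et al., 2024), and that reusing batches does so implicitly (Dandi et al., 2024; Lee et al., 2024). Here the transformation comes from attention itself, on fresh data.

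**Context length.** Starting with short sequences can speed up language model training (Press et al., 2021). Long contexts are known to delay learning when softmax attention must locate a few relevant tokens (Nguyen & Reddy, 2024; Zucchet et al., 2025). Our mechanism is different: every token is relevant, and the prompt length changes the exponent of the dimension.

## 2 In-Context Feature Learning with Finite Prompts

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm, the spectral norm or the Gaussian $L^2$ norm. We write $\mathrm{He}_\alpha$ for the orthonormal Hermite polynomials, and $\mathcal P_j$ for the polynomials of degree at most $j$ on $\mathbb R^\ell$. The relations $\lesssim,\asymp$ use the Loewner order for matrices. They hide constants depending on $g,\varsigma,\ell,P,C_0$ below, but not on $n$ or $d$. We assume $d$ exceeds such a constant.

### 2.1 Setup

Tokens are drawn from $\mathcal N(0,I_d)$. The true features are $g(z)$ with $z=U^\top x$. Here $U\in\mathbb R^{d\times r}$ has orthonormal columns, and $g:\mathbb R^r\to\mathbb R^k$ is a polynomial of degree $q\ge1$.

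Each prompt draws a task $v$ with $\mathbb E[vv^\top]=I_k$ and independent tokens $x_1,\dots,x_n,x_{\rm qr}$. The labels are $y_i=v^\top g(z_i)+\varepsilon_i$, with independent centered noise of variance $\varsigma^2\ge0$. Their conditional second moment is
$$\rho(z)=\mathbb E[y^2\mid z]=\|g(z)\|^2+\varsigma^2 .$$

**Assumption 1.** $\mathbb E[gg^\top]\succ0$, and $\partial_eg\not\equiv0$ for every nonzero $e\in\mathbb R^r$.

Both conditions can be arranged by discarding redundant coordinates.

### 2.2 MLP-Attention Transformer

**MLP layer.** Fix $\ell\ge r$ and $P\ge5q$, and let $m=\dim\mathcal P_P$. The MLP maps $x$ to
$$h(\xi)=\sum_j a_j\,(c_j^\top\xi+b_j)^P\in\mathbb R^m,\qquad \xi=\Omega^\top x,\quad \Omega\in\mathbb R^{d\times\ell}.$$
This is a two-layer network whose first-layer weights $\Omega c_j$ lie in a trainable $\ell$-dimensional subspace.

**Assumption 2.** The coordinates of $h$ form a basis of $\mathcal P_P$.

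This holds for generic weights once there are at least $m$ neurons, because $P$-th powers of affine functions span $\mathcal P_P$.

**Attention layer.** The prediction and the loss are
$$\hat y=\frac1n\sum_{i=1}^n y_i\,h(\xi_i)^\top Wh(\xi_{\rm qr}),\qquad \mathcal L^n_{\rm TF}(\Omega,W)=\frac12\,\mathbb E\big(v^\top g(z_{\rm qr})-\hat y\big)^2 .$$
For $n=\infty$, the average is replaced by its expectation given $v$ and $x_{\rm qr}$.

### 2.3 Fast Attention

In the two-timescale limit, the MLP is trained on $\mathcal L^n=\min_W\mathcal L^n_{\rm TF}$. This depends only on the span of the features, so its gradient in $(a_j,b_j,c_j)$ vanishes. Gradient flow on all MLP weights therefore reduces to
$$\dot\Omega=-\nabla\mathcal L^n(\Omega), \tag{1}$$
and we may take $h$ to be the Hermite basis.

For $\Omega$ with orthonormal columns, put $M=U^\top\Omega$ and $G=MM^\top$. The eigenvalues $\lambda_i\in[0,1]$ of $G$ are the squared cosines of the principal angles between the two subspaces. For a polynomial $\phi$, write $\bar\phi(\xi)=\mathbb E[\phi(z)\mid\xi]$. Define
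$$F=\mathbb E[h\bar g^\top],\qquad K=FF^\top,\qquad D=\mathbb E[\bar\rho\,hh^\top],\qquad \Gamma=\Big(1-\frac1n\Big)K+\frac1nD .$$

**Lemma 2.1.** *For $n<\infty$ we have $D\asymp I$ and $\Gamma\asymp K+I/n$, and the optimal attention matrix is $W=\Gamma^{-1}K$. For all $n$,*
$$2\mathcal L^n=\mathbb E\|g\|^2-\Phi_n(G),\qquad \Phi_n=\operatorname{tr}(K\Gamma^{-1}K)\ \ (n<\infty),\qquad \Phi_\infty=\operatorname{tr}K,$$
*where $\Phi_n$ is a real-analytic function of $G\succ0$. Moreover, $\mathcal L^\infty\asymp1-\lambda_{\min}(G)$ and $\mathcal L^n\le\mathcal L^\infty+O(1/n)$.*

Thus $\lambda_{\min}(G)$ measures the quality of the features on long test prompts, whatever length was used in pretraining.

**Assumption 3.** $\Omega_0^\top\Omega_0=I$ and $(C_0d)^{-1}I\preceq G_0\preceq C_0d^{-1}I$.

For uniformly random $\Omega_0$, the matrix $dG_0$ converges in law to a nonsingular Wishart matrix. Hence Assumption 3 holds with probability arbitrarily close to one if $C_0$ is large.

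## 3 Monotone Attention Landscape

Throughout this section, $G\succ0$ and $S=\nabla\Phi_n(G)$.

### 3.1 A Dirichlet Identity

**Theorem 3.1.** *Let $c\in\mathbb R^\ell$ and $e=Mc$. With $W$ optimal and the labels held fixed under differentiation,*
$$e^\top Se=\mathbb E\big(c^\top\nabla_{\xi_{\rm qr}}\hat y\big)^2+\sum_{i=1}^n\mathbb E\big(c^\top\nabla_{\xi_i}\hat y\big)^2 .$$
*For $n=\infty$ the sum is absent.*

In words, a direction is learned at the rate at which the current predictor uses it. The identity is in the spirit of the de Bruijn and I-MMSE relations (Guo et al., 2005). The sum over the keys is the contribution of finite prompts.

### 3.2 Two Learning Signals

Let $\Sigma=F^\top F=\mathbb E[\bar g\bar g^\top]$ and $B=\Sigma(\Sigma+I/n)^{-1}$. The matrix $B$ records which task coordinates a prompt of length $n$ can resolve with the current features.

**Theorem 3.2.** *Uniformly in $1\le n\le\infty$, $G\succ0$ and $e\in\mathbb R^r$,*
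$$e^\top Se\ \asymp\ \mathbb E\big\|B^{1/2}\,\overline{\partial_eg}\big\|^2+\frac1n\|B\|^2\,\big\|\overline{\partial_e\rho}\big\|^2 . \tag{2}$$

The first signal comes from the labels and increases with $n$. The second comes from their squares. Once some task coordinate is resolved, it decreases like $1/n$.

**Proposition 3.3 (global convergence).** *The flow (1) preserves $\Omega^\top\Omega=I$ and satisfies*
$$\dot G=(I-G)SG+GS(I-G),\qquad \dot\lambda_i=2\lambda_i(1-\lambda_i)\,e_i^\top Se_i \tag{3}$$
*for a suitable orthonormal eigenbasis $(e_i)$. For every $n$ and every $G_0\succ0$, it converges to the global minimum $G=I$. Once $G\succeq I/2$, the convergence is exponential, at a rate independent of $n$ and $d$.*

By (2) we also have $S\lesssim I$ uniformly in $n$. The clocks for different prompt lengths are therefore comparable, and the differences below do not come from rescaling the loss.

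## 4 Training Times for In-Context Feature Learning

### 4.1 Three Exponents

Define the training time
$$T=\inf\{t:\lambda_{\min}(G_t)\ge1/2\}.$$

Let $E\subsetneq\mathbb R^r$ be a subspace, thought of as the directions already learned. Expand a scalar- or vector-valued polynomial $\phi$ in Hermite polynomials of $z_{E^\perp}$, with coefficients depending on $z_E$. Let $\operatorname{ord}_E\phi$ be the least positive degree that occurs, or $\infty$ if none does.

Let $\Pi_E$ be the orthogonal projection of $\mathbb R^k$ onto the span of the values of $\mathbb E[g\mid z_E]$. Its range consists of the task coordinates visible from $E$. Set
$$s_E=\operatorname{ord}_E g,\qquad s_E'=\operatorname{ord}_E(\Pi_Eg),\qquad p_E=\begin{cases}\operatorname{ord}_E\rho,&\Pi_E\ne0,\\ \infty,&\Pi_E=0.\end{cases}$$
With $\tau_1=\log d$, $\tau_j=d^{j-1}$ for $j\ge2$, and $\tau_\infty=\infty$, define
$$T_E=\min\Big\{\tau_{s_E}+\frac{\tau_{2s_E}}n,\ \ \tau_{s'_E},\ \ n\,\tau_{p_E}\Big\}.$$

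The three terms are three routes to a new direction: discovering a new feature, refining a visible one, and predicting the label variance. For $E=\{0\}$ we write $s,s',p,T_0$. In particular, $s$ is the information exponent of $g$.

**Theorem 4.1 (training time).** *Under Assumptions 1–3, uniformly in $1\le n\le\infty$ and $d$:*

*(i) $T\lesssim\max_ET_E$.*

*(ii) $T\gtrsim T_0$, and $T\gtrsim T_E/d$ for every $E$. If the corresponding exponent $p$ or $p_E$ equals $1$, the lower bound is divided by $\log d$.*

**Corollary 4.2 (sharp law).** *Suppose that $r=1$, or that the kernel $g(z)^\top g(z')$ is invariant under the orthogonal group of $\mathbb R^r$. Then $T\asymp T_0$, up to a factor $\log d$ in the single case $r=p=1$.*

For example, with $r=1$ and $s\ge2$:

| Tasks | Order of $T$ | Effect of longer prompts |
|---|---|---|
| $v\,\mathrm{He}_s$ | $d^{s-1}+d^{2s-1}/n$ | faster |
| $v\,(1+\mathrm{He}_s)$ | $\min\{nd,\ d^{s-1}\}$ | slower |
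| $v_0+v_1\mathrm{He}_s$ | $\min\{nd,\ d^{s-1}+d^{2s-1}/n\}$ | slower up to $n=d^{s-1}$, then faster |

### 4.2 When Short Prompts Win

Call the tasks *graded* if each coordinate of $g$ involves Hermite polynomials of only one degree. Up to a rotation of $v$, this says that the components of different degrees of a random task are uncorrelated. Say that the tasks *have an offset* if $\mathbb Eg\ne0$. No symmetry is needed for the next result.

**Corollary 4.3.**

*(i) If the tasks have an offset and $\mathbb E\nabla^2\rho$ is invertible, then $T\lesssim nd$.*

*(ii) Graded tasks with an offset satisfy the hypothesis of (i). If moreover $s\ge2$, then*
$$T\asymp nd\quad\text{for }1\le n\le d^{s-1},\qquad T\gtrsim d^{s-1}\quad\text{for }d^{s-1}\le n\le\infty .$$

*(iii) Without an offset, $T\gtrsim d^{2s-1}/n$.*

An offset can be added to the data at no cost: shift all labels of a prompt, including the query label, by one independent centered random number. This leaves the hidden subspace unchanged. For graded tasks of mean zero and constant $n$, it reduces the training time from $\Omega(d^{2s-1})$ to $O(d)$.

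The tasks of Oko et al. (2024) are $\sigma_*(\beta^\top z)$, with $\beta$ uniform on the unit sphere and a random polynomial link $\sigma_*$. They are isotropic, so Corollary 4.2 applies. They also satisfy
$$\mathbb E\nabla^2\rho=r^{-1}\,\mathbb E[\sigma_*(z_1)^2(z_1^2-1)]\,I .$$
After a shift, (i) therefore applies unless this one scalar vanishes. It is positive whenever the Hermite coefficients of $\sigma_*$ have vanishing cross moments.

**Corollary 4.4 (an intermediate length is best).** *Let $g=(\mathrm{He}_2(z_1),\mathrm{He}_j(z_2))$ with $j\ge5$. Then $T\lesssim d^2$ for $n=d$, whereas $T\gtrsim d^3$ both for constant $n$ and for $n=\infty$.*

Here long prompts help to discover the first feature, and short prompts help to find the second.

## 5 Beyond Population Gradient Flow

### 5.1 Finitely Many Prompts

Consider the following algorithm. At each step, draw $b$ fresh prompts and fit $W$ to them by least squares. Then take a gradient step of size $\eta$ in $\Omega$ on the same empirical loss, and orthonormalize the columns of $\Omega$.

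**Theorem 5.1.** *Fix $n<\infty$ and $\epsilon>0$. Assume the hypothesis of Corollary 4.3(i), and that $v$ and the noise have finite moments of all orders. Let $b=\lceil d^{3+\epsilon}\rceil$ and let $\eta$ be a small constant. With probability $1-O(1/d)$, after $O(d)$ steps,*
$$\mathcal L^{n'}(\Omega)=O(1/d+1/n')\qquad\text{for every test prompt length }n'.$$
*The constants here may also depend on $n$, $\epsilon$ and the moments.*

The algorithm uses $O(d^{4+\epsilon})$ examples in total, and $n=1$ is allowed. This improves on the exponent $2s+1$ of Oko et al. (2024) for every $s\ge2$, although the two MLPs are parametrized differently.

### 5.2 Long Prompts Are Slow for General MLPs

Any MLP followed by linear attention predicts $\frac1n\sum_iy_i\kappa_\theta(x_i,x_{\rm qr})$ for some kernel $\kappa_\theta$. The next result adapts the gradient-variance argument of Shamir (2018) and Damian et al. (2022).

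**Proposition 5.2.** *Let the tasks be graded and let $U$ be uniformly random. Suppose $\theta\mapsto\kappa_\theta$ is differentiable into $L^4$, and that for some $\Lambda\ge1$,*
$$\|\kappa_\theta\|_{L^4}^2+\sum_j\|\partial_{\theta_j}\kappa_\theta\|_{L^4}^2\le\Lambda$$
*on the parameter domain. An algorithm makes $J$ adaptive queries to $\nabla_\theta\mathcal L^n_{\rm TF}$, each answered up to an error of norm $\delta$. If*
$$J\le c\,\delta^2\Lambda^{-2}\min\{d^s,n^2\}$$
*for a small constant $c$, the answers can be chosen so that the following holds with probability at least $0.9$. At every test prompt length, the output has loss at least*
$$\tfrac12\mathbb E\|g-\mathbb Eg\|^2-O(\Lambda d^{-s/2}).$$

The leading term is the loss of predicting only the offset.

The MLP of Kim & Suzuki (2024), with bounded $W$ and Wasserstein-normalized gradients, has $\Lambda=O(d)$ at any width. At tolerance $\delta\asymp d^{-3/2}$, it therefore needs $\Omega(d^{s-5})$ gradients on infinite prompts. The proof of Theorem 5.1 tolerates errors of the same order and takes $O(d)$ steps.

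## 6 Conclusion

We determined how the prompt length controls the speed of feature learning in an MLP-attention Transformer. The sampling variance of attention carries a learning signal that disappears in the infinite-prompt limit. This signal can shorten training by an arbitrarily large power of the dimension.

Several questions remain open. For anisotropic tasks whose slowest stage is not the first, our bounds may differ by a factor of $d$, up to a logarithm. The sample exponent in Theorem 5.1 is not optimized. We have not proved the speed-up for the unconstrained mean-field flow, for a finite ratio of timescales, or for non-Gaussian tokens.

## A Proofs for Section 2

### A.1 Preliminaries

We identify a polynomial in $\mathcal P_P$ with its coefficient vector in $\mathbb R^m$. The columns of $F$ are then the polynomials $\bar g_j$, and $\phi^\top D\psi=\mathbb E[\bar\rho\phi\psi]$. We use four standard facts.

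**(F1)** We have $\bar\phi(\xi)=\mathbb E\,\phi(M\xi+(I-G)^{1/2}\omega)$ with $\omega$ standard Gaussian. Hence $\partial_c\bar\phi=\overline{\partial_{Mc}\phi}$.

**(F2)** Use an orthonormal eigenbasis $(e_i)$ of $G$ as coordinates for $z$, and rotate $\xi$ so that $M=[\operatorname{diag}(\sqrt{\lambda_i}),0]$. Mehler's formula gives $\overline{\mathrm{He}_\alpha}=\lambda^{\alpha/2}\mathrm{He}_\alpha$. Writing $\hat\phi_\alpha$ for the Hermite coefficients in this basis,
$$\Sigma=\sum_\alpha\lambda^\alpha\hat g_\alpha\hat g_\alpha^\top,\qquad \lambda_i\big\|\overline{\partial_{e_i}\phi}\big\|^2=\sum_\alpha\alpha_i\lambda^\alpha\|\hat\phi_\alpha\|^2 .$$

**(F3)** By Wick's formula, $\mathbb E[\mathrm{He}_\alpha(z)\mathrm{He}_\beta(\xi)]$ is a polynomial in $M$. It is homogeneous of degree $\alpha_i$ in the $i$-th row, and vanishes unless $|\alpha|=|\beta|$.

**(F4)** For polynomials of bounded degree on $\mathbb R^\ell$, we have $\|\phi\psi\|\asymp\|\phi\|\|\psi\|$. This follows from compactness, since a product of nonzero polynomials is nonzero.

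### A.2 Proof of Lemma 2.1

Let $w=\frac1n\sum_iy_ih(\xi_i)$. Then $\mathbb E[w\mid v]=Fv$ and $\mathbb E[ww^\top]=\Gamma$. Since $\mathbb E[hh^\top]=I$ and the query is independent,
$$2\mathcal L^n_{\rm TF}=\mathbb E\|g\|^2-2\operatorname{tr}(W^\top K)+\operatorname{tr}(W^\top\Gamma W). \tag{4}$$

The quantity $\phi^\top D\phi=\mathbb E[\rho(z)\phi(\xi)^2]$ is continuous on the compact set $\{\|M\|\le1,\ \|\phi\|=1\}$. It is positive there, because both factors are almost surely positive. Thus $D\asymp I$. Together with $K\lesssim I$, this gives $\Gamma\asymp K+I/n$, including when $n=1$.

Minimizing (4) gives the formulas for $W$ and $\Phi_n$. For $n=\infty$, a minimizer is $W=I$.

By (F3), $\Phi_n$ is a rational function of $M$ without poles on $\{\|M\|\le1\}$. Rotating $\xi$ does not change $\mathcal P_P$, so $\Phi_n$ depends only on $G$. Taking $M=[G^{1/2},0]$ shows analyticity.

By (F2), $2\mathcal L^\infty=\sum_\alpha(1-\lambda^\alpha)\|\hat g_\alpha\|^2$. This is at most $q(1-\lambda_{\min})\mathbb E\|g\|^2$. For every $i$, it is at least $(1-\lambda_i)\|\partial_{e_i}g\|^2/q$, which is $\gtrsim1-\lambda_i$ by Assumption 1. Finally, $W=I$ in (4) gives $\mathcal L^n\le\mathcal L^\infty+\operatorname{tr}D/(2n)$. ∎

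## B Proofs for Section 3

Since $M$ has full row rank, every $e$ equals $Mc$ for some $c$. By homogeneity, assume $\|c\|=1$. Write $\partial$ both for $\partial_c$ and for its matrix on $\mathcal P_P$. Its Gaussian adjoint is $\partial^*=c^\top\xi-\partial$. The operator $N=\partial^*\partial$ preserves $\mathcal P_P$, where its matrix is $\partial^\top\partial$.

### B.1 Proof of Theorem 3.1

Replace the coordinate $c^\top\xi$ by $a\,c^\top\xi+\sqrt{1-a^2}\,\omega$, where $\omega$ is an independent standard Gaussian. This replaces $G$ by $G-(1-a^2)ee^\top$, and each $\bar\phi$ by $a^N\bar\phi$. Denote the derivative at $a=1$ by a dot. Then
$$\dot\Phi_n=2e^\top Se,\qquad \dot F=NF,\qquad \dot K=NK+KN .$$

The identity $N(\phi^2)=2\phi N\phi-2(\partial\phi)^2$ gives
$$\phi^\top\dot D\phi=\mathbb E[\bar\rho\,N(\phi^2)]=2\phi^\top DN\phi-2\phi^\top\partial^\top D\,\partial\phi .$$
Consequently,
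$$\dot\Gamma=N\Gamma+\Gamma N-\tfrac2n\,\partial^\top D\,\partial .$$

For $n<\infty$, differentiate (4) at the optimal $W$:
$$\dot\Phi_n=2\operatorname{tr}(W^\top NK)+2\operatorname{tr}(W^\top KN)-2\operatorname{tr}(W^\top N\Gamma W)+\tfrac2n\|D^{1/2}\partial W\|_F^2 .$$
The first and third terms cancel because $\Gamma W=K$. Therefore
$$e^\top Se=\underbrace{\operatorname{tr}(\partial W^\top\Gamma W\partial^\top)}_{\mathcal E_{\rm qr}}+\underbrace{\tfrac1n\|D^{1/2}\partial W\|_F^2}_{\mathcal E_{\rm key}} . \tag{5}$$

As a function of $\xi_{\rm qr}$, the prediction has coefficient vector $W^\top w$. Its mean squared derivative is thus $\mathcal E_{\rm qr}$. Its derivative in $\xi_i$ is $\frac1ny_i(\partial\phi)(\xi_i)$, where $\phi=Wh(\xi_{\rm qr})$. The mean squares of these $n$ derivatives sum to $\mathcal E_{\rm key}$.

For $n=\infty$, we have directly $\dot\Phi_\infty=2\|\partial F\|_F^2$, which is twice the query term. ∎

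### B.2 Proof of Theorem 3.2

For $n=\infty$ we have $B=I$, and the claim follows from the last formula and (F1). Let $n<\infty$.

**The query term.** Lemma 2.1 gives $F^\top\Gamma^{-1}F\asymp F^\top(FF^\top+I/n)^{-1}F=B$. By (F1),
$$\mathcal E_{\rm qr}=\operatorname{tr}\big(\partial F\,(F^\top\Gamma^{-1}F)\,F^\top\partial^\top\big)\asymp\mathbb E\big\|B^{1/2}\overline{\partial_eg}\big\|^2 . \tag{6}$$

**A symmetry of the optimal attention matrix.** Put
$$H=\tfrac1nI+(1-\tfrac1n)F^\top D^{-1}F\asymp\Sigma+I/n .$$
Since $\Gamma D^{-1}F=FH$, we obtain
$$Q:=DW=FH^{-1}F^\top .$$
Thus $Q$ is symmetric and its columns lie in $\mathcal P_q$. Also $Q\asymp F(\Sigma+I/n)^{-1}F^\top$, which has the same nonzero eigenvalues as $B$. Hence $\|W\|_F\asymp\|Q\|_F\asymp\|B\|$. Symmetry and $\Gamma\gtrsim I/n$ give
$$\|\partial Q\|_F^2=\|DW\partial^\top\|_F^2\lesssim\|W\partial^\top\|_F^2\lesssim n\,\mathcal E_{\rm qr}. \tag{7}$$

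**The key term.** Let $\phi$ be a column of $W$, and let $u=D\phi\in\mathcal P_q$ be the corresponding column of $Q$. Then
$$\mathbb E[\bar\rho\phi\psi]=\mathbb E[u\psi]\qquad\text{for all }\psi\in\mathcal P_P. \tag{8}$$
Substituting $\partial^*\psi$ for $\psi$ gives
$$\mathbb E[\phi\,\partial\bar\rho\;\psi]+\mathbb E[\bar\rho\,\partial\phi\;\psi]=\mathbb E[\partial u\;\psi]\qquad\text{for all }\psi\in\mathcal P_{P-1}. \tag{9}$$

First take $\psi=\partial\phi$. Using $D\gtrsim I$, Cauchy–Schwarz and (F4), we get
$$\|\partial\phi\|\lesssim\|\partial u\|+\|\phi\|\|\partial\bar\rho\| . \tag{10}$$

Next take $\psi=\bar\rho\,u\,\partial\bar\rho$, whose degree is at most $5q-1\le P-1$. Apply (8) with the test function $u(\partial\bar\rho)^2$. It shows that the first term of (9) equals $\|u\,\partial\bar\rho\|^2$. Hence
$$\|u\,\partial\bar\rho\|^2\le\big\|\bar\rho\,(\partial u-\bar\rho\,\partial\phi)\big\|\,\|u\,\partial\bar\rho\| ,$$
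and (F4) yields
$$\|u\|\|\partial\bar\rho\|\lesssim\|\partial u\|+\|\partial\phi\| . \tag{11}$$

Square (10) and (11), sum over the columns and divide by $n$. Using (7) and $\mathcal E_{\rm key}\asymp\|\partial W\|_F^2/n$, we obtain
$$\mathcal E_{\rm key}\lesssim\mathcal E_{\rm qr}+\tfrac1n\|B\|^2\|\partial\bar\rho\|^2,\qquad \tfrac1n\|B\|^2\|\partial\bar\rho\|^2\lesssim\mathcal E_{\rm qr}+\mathcal E_{\rm key}.$$
Combining these with (5), (6) and (F1) proves (2). ∎

### B.3 Proof of Proposition 3.3

The loss is invariant under $\Omega\mapsto\Omega A$ for invertible $A$. Hence $\Omega^\top\nabla\mathcal L^n=0$, and $\Omega^\top\Omega$ is conserved. Differentiating $-\Phi_n/2$ in the directions orthogonal to $\Omega$ gives
$$-\nabla\mathcal L^n=(I-\Omega\Omega^\top)USM. \tag{12}$$
So $\dot M=(I-G)SM$, which gives the first equation in (3).

The trajectory is real-analytic in time. By Rellich's theorem, a real-analytic curve of symmetric matrices has real-analytic eigenvalues and orthonormal eigenvectors (Kato, 1976, Chapter II, §6). This gives the second equation. Since $S\succeq0$, the eigenvalues are nondecreasing, and $G$ remains positive definite.

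By (F2) and Assumption 1, $B\gtrsim\lambda_{\min}^qI$ and $\|\overline{\partial_eg}\|^2\gtrsim\lambda_{\min}^q$ for unit $e$. Thus (2) gives $S\gtrsim\lambda_{\min}^{2q}I$. Both convergence claims now follow from (3). Positivity of $S$ and continuity show that $G=I$ maximizes $\Phi_n$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1(i)

Work in the coordinates of (F2), and put $w_\beta=\min\{1,n\lambda^\beta\}$. We have $\Sigma\succeq\lambda^\beta\hat g_\beta\hat g_\beta^\top$, and the function $x\mapsto x/(x+1/n)$ is operator monotone. Hence $B\gtrsim w_\beta\,\hat g_\beta\hat g_\beta^\top$ for every $\beta$. By (2) and (F2), whenever $\alpha_i\ge1$,
$$\lambda_i\,e_i^\top Se_i\gtrsim\lambda^\alpha\Big(w_\beta\langle\hat g_\alpha,\hat g_\beta\rangle^2+\frac1nw_\beta^2\|\hat g_\beta\|^4\hat\rho_\alpha^2\Big). \tag{13}$$

**Witnesses.** Fix an orthonormal basis $(e_i)$ and a nonempty set $\mathcal I\subseteq\{1,\dots,r\}$. Let $E=\operatorname{span}\{e_i:i\notin\mathcal I\}$ and $|\alpha|_{\mathcal I}=\sum_{i\in\mathcal I}\alpha_i$. The range of $\Pi_E$ is spanned by the $\hat g_\beta$ with $|\beta|_{\mathcal I}=0$. Each finite exponent of $E$ therefore has a witness $(\alpha,\beta)$:

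1. For $s_E$: $|\alpha|_{\mathcal I}=s_E$, $\beta=\alpha$ and $\hat g_\alpha\ne0$.
2. For $s'_E$: $|\alpha|_{\mathcal I}=s'_E$, $|\beta|_{\mathcal I}=0$ and $\langle\hat g_\alpha,\hat g_\beta\rangle\ne0$.
3. For $p_E$: $|\alpha|_{\mathcal I}=p_E$, $|\beta|_{\mathcal I}=0$ and $\hat\rho_\alpha\|\hat g_\beta\|\ne0$.

Hermite coefficients depend continuously on the basis, so these quantities stay bounded away from zero on a neighborhood of it. For each $\mathcal I$, cover the orthogonal group by finitely many such neighborhoods.

We conclude that for every basis and every $\mathcal I$, there is a proper subspace $E$ whose finite exponents have witnesses, in that basis, of magnitude at least a fixed constant. This constant does not depend on $n$ or $d$.

**Growth of one eigenvalue.** At a time $t<T$, apply this to the eigenbasis of $G_t$ and to $\mathcal I=\{i:\lambda_i<1/2\}$. Use the witness for the term that attains the minimum in $T_E$.

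Among the $i\in\mathcal I$ with $\alpha_i\ge1$, choose one for which $\lambda_i$ is smallest. Then $\lambda^\alpha\gtrsim\lambda_i^{|\alpha|_{\mathcal I}}$. Also $w_\beta\gtrsim1$ when $|\beta|_{\mathcal I}=0$. Equations (3) and (13) give
$$\dot\lambda_i\gtrsim R(\lambda_i),$$
where, in the three cases,
$$R(\lambda)=\lambda^{s_E}\min\{1,n\lambda^{s_E}\},\qquad R(\lambda)=\lambda^{s'_E},\qquad R(\lambda)=\lambda^{p_E}/n .$$
In each case, $\int_{1/(C_0d)}^1\mathrm d\lambda/R(\lambda)\lesssim T_E$.

**A potential.** The finite exponents are at most $2q$, so the functions $R$ that arise form a set $\mathcal R$ of bounded size. Define
$$V(t)=\sum_{i=1}^r\sum_{R\in\mathcal R}\int_{\lambda_i(t)}^1\frac{\mathrm d\lambda}{R(\lambda)} .$$
Every term is nonnegative and nonincreasing. At each $t<T$, one of them decreases at a rate bounded below by a constant. Hence $T\lesssim V(0)\lesssim\max_ET_E$. ∎

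### C.2 Proof of Theorem 4.1(ii)

Fix $E$. Let $\gamma$ be the trace of the compression of $G$ to $E^\perp$. Define
$$R_E(\gamma)=\gamma^{s_E}\min\{1,n\gamma^{s_E}\}+\gamma^{s'_E}+\gamma^{p_E}/n,$$
omitting terms whose exponent is infinite. We claim that
$$e^\top Se\lesssim R_E(\gamma)/\gamma\qquad\text{for every unit }e\in E^\perp. \tag{14}$$

Use coordinates adapted to $E$. The rows of $M$ belonging to $E^\perp$ have norm at most $\sqrt\gamma$. By (F3), a Hermite polynomial of degree $j$ in $z_{E^\perp}$ therefore has a conditional mean of squared norm $O(\gamma^j)$. It follows that
$$\big\|\overline{\partial_eg}\big\|^2\lesssim\gamma^{s_E-1},\qquad \big\|\Pi_E\overline{\partial_eg}\big\|^2\lesssim\gamma^{s'_E-1},\qquad \|\Pi_E^\perp\bar g\|^2\lesssim\gamma^{s_E}.$$
The last bound uses $\mathbb E[\Pi_E^\perp g\mid z_E]=0$.

Since $B\preceq I$ and $B\preceq n\Sigma$, we get
$$\|\Pi_E^\perp B\,\Pi_E^\perp\|\lesssim\min\{1,n\gamma^{s_E}\}.$$
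Splitting $\overline{\partial_eg}$ along $\Pi_E$ now bounds the first term of (2) by $O(R_E(\gamma)/\gamma)$.

If $\Pi_E\ne0$, the second term of (2) is $O(\gamma^{p_E-1}/n)$. If $\Pi_E=0$, it is at most a constant times
$$n^{-1}\min\{1,n\gamma^{s_E}\}^2\le\gamma^{s_E}\min\{1,n\gamma^{s_E}\}.$$
This proves (14).

For $E=\{0\}$, equations (3) and (14) give
$$\dot\gamma\le2\operatorname{tr}(SG)\le2\gamma\|S\|\lesssim R_{\{0\}}(\gamma)\lesssim\gamma .$$
In particular, $T\gtrsim\log d$. For general $E$ and unit $e\in E^\perp$, completing the square gives
$$e^\top\dot Ge=2e^\top SGe-2e^\top GSGe\le\tfrac12e^\top Se .$$
Hence $\dot\gamma\lesssim R_E(\gamma)/\gamma$.

Before time $T$, the quantity $\gamma$ must cross the interval $[rC_0/d,\,2rC_0/d]$. There $R_E(\gamma)\asymp R_E(1/d)$. Put
$$\widetilde T_E=\frac1{d\,R_E(1/d)}\asymp\min\Big\{d^{s_E-1}+\frac{d^{2s_E-1}}n,\ \ d^{s'_E-1},\ \ nd^{p_E-1}\Big\}.$$
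The crossing takes time $\gtrsim\widetilde T_E$ when $E=\{0\}$, and $\gtrsim\widetilde T_E/d$ in general.

Finally, $T_E\lesssim\widetilde T_E+\log d$ if $p_E\ne1$, and $T_E\lesssim\widetilde T_E\log d$ always. Together with $T\gtrsim\log d$, this proves (ii). ∎

### C.3 Proofs of the Corollaries

**Corollary 4.2.** If $r=1$, the only proper subspace is $\{0\}$.

Suppose instead that the kernel is invariant, and let $g^{(s)}$ be the degree-$s$ Hermite component of $g$. The quantity $\|\partial_eg^{(s)}\|^2$ is determined by the kernel, so it has the same positive value for all unit $e$. Hence $s_E\le s$.

The functions $\rho$ and $z\mapsto(\mathbb Eg)^\top g(z)$ are radial. Each of their nonzero Hermite components of positive degree therefore depends on every direction. Since $\mathbb Eg$ lies in the range of $\Pi_E$, we get $s'_E\le s'$ and $p_E\le p$. Thus $T_E\le T_0$. Also $p\ne1$, because $\rho$ is even. ∎

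**Corollary 4.3.** (i) An offset makes $\Pi_E\ne0$ for every $E$. For nonzero $e\in E^\perp$ we have $(\mathbb E\nabla^2\rho)e\ne0$, so the degree-two component of $\rho$ depends on $z_{E^\perp}$. Hence $p_E\le2$ and $T_E\le nd$.

(ii) For graded tasks, $\mathbb E[g^\top\partial_e^2g]=0$ by orthogonality of Hermite degrees. Therefore
$$\mathbb E\,\partial_e^2\rho=2\,\mathbb E\|\partial_eg\|^2>0\qquad\text{for all }e\ne0 .$$
The function $\rho$ is even, so $p=2$. The projection $\Pi_{\{0\}}$ selects the constant coordinate of $g$, so $s'=\infty$. Thus
$$T_0=\min\{nd,\ d^{s-1}+d^{2s-1}/n\},$$
and the claims follow from (i) and Theorem 4.1(ii).

(iii) Here $s'=p=\infty$, so $T_0\ge d^{2s-1}/n$. ∎

**Corollary 4.4.** We have $T_0=d+d^3/n$. Every line $E$ has $\Pi_E\ne0$, and $p_E\le2$ because the tasks are graded. Hence
$$d^3/n\lesssim T\lesssim d^3/n+nd .$$
For $n=\infty$, the line $E$ spanned by the first coordinate has $s_E=j$ and $p_E=2$, and $T_E=d^{j-1}$. So $T\gtrsim d^{j-2}\ge d^3$. ∎

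## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

**A lower bound on $S$.** The offset gives $\|B\|\gtrsim1$. By Gaussian integration by parts, the degree-one coefficient vector of $\overline{\partial_e\rho}$ is $M^\top(\mathbb E\nabla^2\rho)e$. Thus (2) gives
$$S\gtrsim\lambda_{\min}(G)\,I/n. \tag{15}$$
Choose the constant $\eta$ so that $\eta S\preceq I$ for all $G$.

**An exact step.** Let $\Delta=-\nabla\mathcal L^n$, and let $G_+$ be the overlap after orthonormalizing $X=\Omega+\eta\Delta$. Put $A=I+\eta(I-G)S$. By (12),
$$U^\top X=AM,\qquad X^\top X=I+\eta^2M^\top S(I-G)SM .$$
Consequently,
$$G_+^{-1}=A^{-\top}\big(G^{-1}+\eta^2S(I-G)S\big)A^{-1}.$$

Set $Y=G^{-1}-I$. Expanding both sides, and using $GY=I-G$, shows that
$$G^{-1}+\eta^2S(I-G)S-A^\top A=(I-\eta SG)\,Y\,(I-\eta GS).$$
Since $I-\eta SG=A^\top-\eta S$, we obtain
$$Y_+=(I-\eta\widetilde S)\,Y\,(I-\eta\widetilde S),\qquad \widetilde S=\big(S^{-1}+\eta(I-G)\big)^{-1}.$$
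Moreover, $S/2\preceq\widetilde S\preceq S$. Write $Z=1/\lambda_{\min}(G)=1+\|Y\|$. By (15), an exact step satisfies
$$Z_+\le Z-c\,(1-1/Z)$$
for a constant $c\in(0,1)$.

**An inexact step.** Suppose that $Z\le C_0d$, and that the gradient has an error $\Xi$ with
$$\|\Xi\|\le\delta/d,\qquad\|U^\top\Xi\|\le\delta d^{-3/2}. \tag{16}$$
Since $X^\top X\asymp I$, the new correlation matrix is
$$M_+\big(I+O(\|\Xi\|)\big)+O(\|U^\top\Xi\|),$$
where $M_+$ is the result of the exact step. The least singular value of $M_+$ is at least $(C_0d)^{-1/2}$. Hence the error multiplies $Z_+$ by at most $1+O(\delta/d)$.

For a small constant $\delta$, it follows that $Z$ decreases by at least $c/4$ per step while $2\le Z\le C_0d$. Once $Z\le2$, we have
$$Z_+-1\le(1-c/2)(Z-1)+O(1/d).$$
So $Z-1=O(1/d)$ after $O(d)$ steps, and Lemma 2.1 gives the stated loss.

**Concentration.** It remains to verify (16). Condition on the current $\Omega$. The empirical loss is a quadratic polynomial in $W$. So is each entry of its $\Omega$-gradient, and each entry of $U^\top$ times that gradient.

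Every coefficient of these polynomials is a mean of $b$ independent variables. Each variable is a polynomial in the labels and in a bounded number of unit projections of the tokens. Its moments are therefore bounded independently of $d$.

By the Marcinkiewicz–Zygmund and Markov inequalities, each coefficient is within $d^{\epsilon/4}b^{-1/2}$ of its expectation, except with probability $O(d^{-4})$. There are $O(d)$ coefficients per step and $O(d)$ steps, so a union bound covers all of them.

The population loss is strongly convex in $W$, because $\Gamma\gtrsim I/n$. The fitted matrix is therefore within $O(d^{-3/2-\epsilon/4})$ of the optimal one. At the optimal $W$ we have $\nabla_\Omega\mathcal L^n_{\rm TF}=\nabla\mathcal L^n$. Hence every entry of $\Xi$ and of $U^\top\Xi$ is $O(d^{-3/2-\epsilon/4})$. This implies (16) for large $d$. ∎

### D.2 Proof of Proposition 5.2

Let $\mathcal K_U(x,x')=g(U^\top x)^\top g(U^\top x')$, and regard kernels as operators on Gaussian $L^2$. As in (4),
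$$2\mathcal L^n_{\rm TF}=\mathbb E\|g\|^2+\big\langle\mathcal K_U,\ (1-\tfrac1n)\kappa\kappa^*-2\kappa\big\rangle+\tfrac1n\mathbb E\big[\rho(U^\top x)\,\kappa(x,x')^2\big]. \tag{17}$$

Write $\mathcal K_U=\|\mathbb Eg\|^2+\mathcal K'_U$. Since the tasks are graded, $\mathcal K'_U$ is the kernel of the nonconstant coordinates of $g$. By (F3),
$$|\langle\mathcal K'_U,\mathcal K'_{U'}\rangle|\lesssim\|U^\top U'\|^{2s}.$$
For independent uniform $U$ and $U'$, we have $\mathbb E\|U^\top U'\|^{4s}\lesssim d^{-2s}$. The operator $\mathbb E_U[\mathcal K'_U\otimes\mathcal K'_U]$ therefore has Hilbert–Schmidt norm $O(d^{-s})$. Hence, for every fixed kernel $\mathcal A$,
$$\mathbb E_U\langle\mathcal K'_U,\mathcal A\rangle^2\lesssim d^{-s}\|\mathcal A\|^2. \tag{18}$$

Let $\zeta(\theta)$ be the gradient of the loss obtained from (17) by deleting $\mathcal K'_U$ and the last term. It does not depend on $U$. Apply (18) to each partial derivative, and Hölder's inequality to the last term of (17). This gives
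$$\mathbb E_U\big\|\nabla\mathcal L^n_{\rm TF}(\theta)-\zeta(\theta)\big\|^2\lesssim\Lambda^2(d^{-s}+n^{-2}).$$

Answer each query with $\zeta(\theta)$ whenever this is allowed. Consider the run in which every answer is $\zeta(\theta)$; this run is independent of $U$. By Markov's inequality and a union bound, all of its $J$ answers are allowed with probability at least $0.95$.

Let $\kappa$ be the output of that run. By Jensen's inequality, its loss at any prompt length is at least its loss at infinite length. Twice the latter equals
$$\mathbb E\|g-\mathbb Eg\|^2+\|\mathbb Eg\|^2\,\|1-\kappa^*1\|^2+\langle\mathcal K'_U,\ \kappa\kappa^*-2\kappa\rangle .$$
The second term is nonnegative. By (18), the third is $O(\Lambda d^{-s/2})$ with probability at least $0.95$. ∎
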